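\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\BC}{\ensuremath{\mathsf{BCONGEST}}\xspace}
\newcommand{\BCC}{\ensuremath{\mathsf{BCC}}\xspace}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\alg}[1]{\textsc{#1}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Nearly Tight Bounds for Distance-2 Coloring with Broadcasts}
\author{Claude}
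\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized distance-2 coloring of $n$-node graphs of maximum degree $\Delta$ when each node broadcasts a single $O(\log n)$-bit message per round. For every fixed $\eps>0$, we show that the worst-case round complexity with $\lceil(1+\eps)\Delta^2\rceil$ colors is $\Theta(\log n/\log\log n)$. With $\Delta^2+1$ colors, it lies between $\Omega(\log n/\log\log n)$ and $O(\log n\log\log n)$. In contrast, $\poly\log\log n$ rounds are known to suffice if a node may send different messages to different neighbors. The lower bound uses graphs with $\Delta=n^{\Theta(1)}$, and it holds even in the broadcast congested clique, where every message is heard by all nodes. The algorithms broadcast only to neighbors. They assume that $n$ and $\Delta$ are known and do not bound local computation.
\end{abstract}

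\section{Introduction}

A \emph{d2-coloring} of a graph $G$ gives different colors to any two nodes that are at most two hops apart. If $G$ has maximum degree $\Delta$, the greedy algorithm finds one with $\Delta^2+1$ colors. We ask how quickly a network can find such a coloring when its nodes communicate by broadcasting.

We consider three synchronous models. In \CONGEST, a node may send a separate $O(\log n)$-bit message to each neighbor in each round. In Broadcast \CONGEST (\BC), it must send the same message to all its neighbors. In the broadcast congested clique (\BCC), that one message is delivered to all $n$ nodes, so \BCC is at least as strong as \BC. In all three models, nodes have unique $O(\log n)$-bit identifiers, know $n$, $\Delta$ and their neighbors' identifiers, and may perform arbitrary local computation.

Halld\'orsson, Kuhn and Maus~\cite{HKM20} showed that a d2-coloring with $\Delta^2+1$ colors can be computed in $O(\log\Delta\log n)$ rounds of \CONGEST, although a node cannot learn the colors around it in that time. The bound was improved to $O(\log n)$~\cite{HKMN20}, to $O(\log^6\log n)$~\cite{FHN23}, and to $O(\log^4\log n)$~\cite{FHN24}. Deterministic algorithms appear in~\cite{HKM20,BG24}. For ordinary $(\Delta+1)$-coloring, Flin, Ghaffari, Halld\'orsson, Kuhn and Nolin~\cite{FGHKN23} achieved $O(\log^3\log n)$ rounds in \BC. Thus coloring stays solvable in $\poly\log\log n$ rounds if we pass to distance two, and also if we pass to broadcasts. We show that this fails if we do both, and we determine the new complexity.

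\paragraph{From \CONGEST to broadcasts.}
The \CONGEST algorithms rely on a common neighbor, a \emph{relay}, to tell each of its neighbors whether the color it tries is in conflict. This takes one bit per edge, but $\Delta$ bits in a broadcast. A broadcasting relay can instead list only the conflicts. With $\Theta(\Delta^2)$ random colors, a typical relay sees $O(1)$ of them, but some relay sees $\Omega(\log\Delta/\log\log\Delta)$, and naming one takes $\log\Delta$ bits. One might hope to avoid these unlucky relays by choosing colors gradually, by coordinating globally, or by borrowing the bandwidth of idle nodes. Our main result says that none of this helps.

\paragraph{Why broadcasts?}
The main application of d2-coloring named in~\cite{HKM20} is interference-free scheduling in wireless networks. That paper acknowledges that the coloring is computed in a stronger model than the one in which it is used, and~\cite{HKMN20} singles out the individual messages as a questionable assumption. A \BC algorithm can run on the wireless channel itself: in a synchronous radio network, one round is emulated with high probability in $O(\Delta\log n)$ slots by letting every node transmit with probability $1/(\Delta+1)$. (The two-hop coloring procedure for radio networks in~\cite{CDH18} forwards the colors of entire neighborhoods.)

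\subsection{Contributions}

Our main result bounds the total number of bits that a node must broadcast, however they are divided into rounds.

\begin{theorem}\label{thm:lb}
Let $\Delta$ be sufficiently large, let $n\ge\Delta^{51}$, and let $C=\lambda\Delta^2$ with $1\le\lambda\le\Delta^{1/6}$. Suppose that an $R$-round \BCC algorithm with $B$-bit messages and shared randomness d2-colors every $n$-node graph of maximum degree $\Delta$ with $C$ colors, with probability at least $2/3$. Then
\[
R\cdot B=\Omega\!\left(\frac{\log^2\Delta}{\log(\lambda\log\Delta)}\right).
\]
\end{theorem}

The closest lower bounds that we know in this model concern other problems. Nelson and Yu~\cite{NY19} show that one-round spanning forest needs $\Omega(\log^3n)$-bit messages. Assadi, Kol and Zhang~\cite{AKZ22} show that maximal independent set needs $\Omega(\log\log n)$ rounds, even with polylogarithmic messages.

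Theorem~\ref{thm:lb} is matched when the palette is a constant factor larger than $\Delta^2$.

\begin{theorem}\label{thm:eps}
Fix $\eps>0$ and let $C=\lambda\Delta^2$ with $1+\eps\le\lambda\le n$. With high probability, a d2-coloring with $C$ colors can be computed in $O(\log n/\log\log n)$ rounds of \BC. If $\Delta\ge\log^4n$, then $O(\log n/\log(\lambda\log n))$ rounds suffice.
\end{theorem}

It is nearly matched for the greedy palette, which takes more work.

\begin{theorem}\label{thm:exact}
With high probability, a d2-coloring with $\Delta^2+1$ colors can be computed in $O(\log n\log\log n)$ rounds of \BC.
\end{theorem}

Taking $\Delta=\lfloor n^{1/51}\rfloor$ and $B=O(\log n)$ in Theorem~\ref{thm:lb} gives the following.

\begin{corollary}
In both \BC and \BCC, the worst-case randomized round complexity of d2-coloring is $\Theta(\log n/\log\log n)$ with $\lceil(1+\eps)\Delta^2\rceil$ colors, for every fixed $\eps>0$. With $\Delta^2+1$ colors it is $\Omega(\log n/\log\log n)$ and $O(\log n\log\log n)$.
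\end{corollary}

For this value of $\Delta$, Theorems~\ref{thm:lb} and~\ref{thm:eps} match throughout $1+\eps\le\lambda\le\Delta^{1/6}$. For $\Delta^2+1$ colors, a gap of $(\log\log n)^2$ remains. We have not optimized the exponent $51$.

Sections~\ref{sec:lb}, \ref{sec:eps} and~\ref{sec:exact} prove the three theorems in order. The standard facts (F1)--(F7) that they use are collected in Appendix~\ref{app:facts}.

\section{Lower Bound}\label{sec:lb}

\paragraph{Notation.}
Logarithms are binary. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, and $\|\cdot\|$ for total variation distance. For distributions $\mu,\nu$ on strings of equal length, $\W(\mu,\nu)$ is the least expected Hamming distance over all their couplings. Conditional laws on events of probability zero are fixed arbitrarily.

\subsection{Overview}

Suppose first that the colors start out random and that only a few of them ever change. With probability $\Delta^{-1/5}$, a given relay then sees $t\approx\log\Delta/\log(\lambda\log\Delta)$ collisions. Its neighbors communicate too little to find these themselves, so the relay must spend $\Omega(\log\Delta)$ bits on each (Section~\ref{ssec:coll}).

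A general algorithm has no initial colors, and a single message may change its entire output. Most of the proof shows that, seen from a random relay, it can nevertheless be put into the above form. We divide all other nodes between two players, using the embedding of Barak, Braverman, Chen and Rao~\cite{BBCR13} (Section~\ref{ssec:hard}). We then reveal the final colors of a small random set of nodes. This device, known as pinning~\cite{Mon08,RT12}, makes the final colors near the relay almost independent at every point of the execution (Section~\ref{ssec:product}). The players can therefore keep a public \emph{tentative coloring}, a sample from the current prediction of the output, and update it with few changes (Section~\ref{ssec:protocol}). It begins random and ends proper, so its changes expose the collisions.

\subsection{Finding Many Collisions}\label{ssec:coll}

Let $\rho$ be a distribution on finitely many \emph{labels}, each of probability at most $1/C$. Alice and Bob hold $t\times g$ arrays $a$ and $b$ of independent samples from $\rho$. A \emph{solution} is a list of triples $(i_r,j_r,x_r)$, one for each row $r$, with $a_{r,i_r}=b_{r,j_r}=x_r$. As in Klauck's direct product theorem~\cite{Kla10}, we test a protocol on inputs with additional collisions.

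\begin{lemma}\label{lem:coll}
Consider a deterministic protocol with at most $D\ge1$ bits of communication whose transcript specifies either a correct solution or ``fail''. It finds a solution with probability at most $2^{-D}+4(16Dg/C)^t$.
\end{lemma}

\begin{proof}
The successful transcripts correspond to at most $2^D$ disjoint rectangles $\mathcal A\times\mathcal B$. Let $\alpha$ and $\beta$ be the probabilities of $\mathcal A$ and $\mathcal B$. Rectangles with $\alpha\beta<2^{-2D}$ contribute at most $2^{-D}$ in total.

Define a second input distribution $\mathcal D$, with $\gamma=1/(16D)$. In each row, pair the positions of $a$ with those of $b$ by a uniformly random cyclic shift. \emph{Tie} each pair independently with probability $\gamma$. A tied pair receives one common sample from $\rho$, and all other positions receive independent samples.

Fix a successful rectangle with $\alpha\beta\ge2^{-2D}$. With probability $(\gamma/g)^t$, all $t$ position pairs of its solution are paired and tied. Condition on this, and let $J$ be the set of the other tied pairs. Let $P_J$ and $Q_J$ be the laws of the labels on $J$ under the original distribution, given $a\in\mathcal A$ and $b\in\mathcal B$ respectively. Given $J$, Bayes' rule shows that the $\mathcal D$-probability of the rectangle is
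\[
\frac{\alpha\beta}{\prod_r\rho(x_r)}\sum_y\frac{P_J(y)Q_J(y)}{\rho^{J}(y)}
\ \ge\ \alpha\beta C^t\Big(\sum_y\sqrt{P_J(y)Q_J(y)}\Big)^2
\ \ge\ \alpha\beta C^t\,(1-\|P_J-Q_J\|)^2 .
\]
By (F4) and (F1),
\[
\E\|P_J-Q_J\|\le\sqrt{\gamma\log(1/\alpha)}+\sqrt{\gamma\log(1/\beta)}\le2\sqrt{\gamma D}=1/2 .
\]
Hence $\mathcal D(\mathcal A\times\mathcal B)\ge\alpha\beta(\gamma C/g)^t/4$. These probabilities sum to at most $1$, which proves the lemma.
\end{proof}

\subsection{The Hard Distribution, Seen from One Relay}\label{ssec:hard}

Fix an algorithm as in Theorem~\ref{thm:lb} and let $L=RB$. We may assume $L\le\log^2\Delta$. Set
\[
\ell=\lfloor\Delta/8\rfloor,\qquad d=4\ell,\qquad K=\Delta^{8},\qquad P=\Delta^{28},\qquad N=2\Delta^{50}.
\]

\paragraph{The graph.}
There is a set $V$ of $N$ \emph{clients}, and there are $N$ \emph{relays} $1,\dots,N$. Each relay has $d$ \emph{slots}. Every slot holds an independent uniform client, and a relay is adjacent to the clients in its slots. The remaining nodes form a fixed star with $\Delta$ leaves and isolated nodes. Their messages are determined by the other messages, so we ignore them. Identifiers are fixed.

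The maximum degree exceeds $\Delta$ with probability at most $Ne^{-\Delta/6}$. Extend the algorithm arbitrarily to all neighborhoods and message histories. Let $\chi:V\to[C]$ be its output on the clients, and let the bit $\ok$ indicate that no two clients with a common relay have the same color. Fix the algorithm's coins so that $\Pr[\ok=1]\ge1/2$. Add a final round in which the clients announce their colors and the relays are silent. Let $\Pi$ be the whole transcript together with $\ok$. Then $H(\Pi)\le3N\log^2\Delta$.

\paragraph{Three players.}
Split $V$ into uniformly random halves $V_A,V_B$, independently of the graph. Let $\sigma$ record the split and, for every slot, the half that contains its client, which we call the \emph{side} of the slot. Given $\sigma$, the slots are independent and uniform on their sides. Let $X_j$ and $Y_j$ be the contents of the $A$-slots and $B$-slots of relay $j$, and write $X=(X_j)_j$ and $Y=(Y_j)_j$.

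Choose an independent uniform relay $w$. Let $S=(s_1,\dots,s_d)$ be the contents of its slots, and let
\[
Z=(\sigma,\,w,\,X_{<w},\,Y_{>w}).
\]
Divide each round into three \emph{steps}, in this order:
\begin{enumerate}
\item a \emph{helper step}, consisting of the message of $w$;
\item an \emph{Alice step}, consisting of the messages of $V_A$ and of the relays $j>w$;
\item a \emph{Bob step}, consisting of the messages of $V_B$ and of the relays $j<w$.
\end{enumerate}
Call the steps $\Omega_1,\dots,\Omega_T$, where $T=3(R+1)=O(\log^2\Delta)$. Given $Z$ and the earlier steps, a helper step is a function of $(X_w,Y_w)$, an Alice step of $X_{\ge w}$, and a Bob step of $Y_{\le w}$.

\paragraph{Pinning.}
Choose $p$ uniformly from $\{0,\dots,P-1\}$ and a sequence $U=(u_1,\dots,u_p)$ of uniform clients, all independently. Define
\[
\Theta=(\ok,\chi(u_1),\dots,\chi(u_p)),\qquad
\bar h_i=(Z,\Omega_1,\dots,\Omega_i),\qquad
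h_i=(\bar h_i,U,\Theta).
\]
Note that $H(\Theta\mid U)/N\le\eta:=\Delta^{-21}$.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] $\kappa:=I(S;\Pi\mid Z)\le6\log^2\Delta$, and $I(S;\Theta\mid Z,U)\le2\eta$.
\item[(b)] In an Alice step, $I(\Omega_i;Y_w\mid h_{i-1},X_w)\le\eta$. In a Bob step, $I(\Omega_i;X_w\mid h_{i-1},Y_w)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F$ and $F'$ are functions of the slots and $U$, then averaging the chain rule over $w$ gives
\begin{equation}\label{eq:chain}
I(F;X_w\mid Z,Y,F')\le\frac{H(F\mid F')}N,\qquad
I(F;Y_w\mid Z,X,F')\le\frac{H(F\mid F')}N .
\end{equation}

(a) The slots are independent given $Z$, so
\[
I(S;\Pi\mid Z)=I(X_w;\Pi\mid Z)+I(Y_w;\Pi\mid Z,X_w)\le I(X_w;\Pi\mid Z,Y)+I(Y_w;\Pi\mid Z,X).
\]
Now apply \eqref{eq:chain}. The same argument, conditioned on $U$, applies to $\Theta$.

(b) Consider the Alice step of round $r$. Given $\bar h_{i-1}$ and $X_w$, each earlier step constrains either $X_{>w}$ alone or $Y_{\le w}$ alone. So these two remain independent. Since $\Omega_i$ is a function of $\bar h_{i-1}$ and $X_{\ge w}$,
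\[
I(\Omega_i;Y_w\mid h_{i-1},X_w)\le I(X_{>w},\Theta;Y_w\mid\bar h_{i-1},U,X_w)=I(\Theta;Y_w\mid\bar h_{i-1},U,X).
\]
Here $\bar h_{i-1}$ consists of $Z$, the transcript $\Pi_{<r}$ of the earlier rounds, and the message of $w$ in round $r$. That message is a function of $Y_w$ and the other conditioning variables, so dropping it can only increase the last expression. Now use \eqref{eq:chain} with $F'=(U,\Pi_{<r})$.

For the Bob step, the same argument gives the bound $I(\Theta;X_w\mid\bar h_{i-1},U,Y)$. The tuples $(\bar h_{i-1},Y)$ and $(Z,Y,\Pi_{\le r})$ determine each other, so \eqref{eq:chain} applies with $F'=(U,\Pi_{\le r})$.
\end{proof}

\subsection{Predictions Are Close to Product Distributions}\label{ssec:product}

The players will track the colors of $S$ without disclosing $S$, by hiding it among decoys. Let $\xi\in[K]^d$ be uniform. Let $M$ be a $d\times K$ table of clients with $M_{j,\xi_j}=s_j$, whose other entries in row $j$ are fresh uniform clients from the side of slot $j$. Given $(\sigma,w)$, all entries of $M$ are independent and uniform on their sides, and $\xi$ is independent of $M$. Split $\xi=(\xi_A,\xi_B)$ according to the sides of the slots. Define the \emph{predictions}
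\[
\mu_i(v)=\law(\chi(v)\mid h_i)\quad(v\in V),\qquad\quad
\nu_i=\bigotimes_{j,k}\mu_i(M_{j,k}).
\]
Thus $\nu_i$ is a product distribution on $[C]^{d\times K}$, determined by $h_i$ and $M$. The prediction $\mu_i$ is not conditioned on $M$.

\begin{lemma}\label{lem:product}
For $0\le i\le T$, we have $\E\,\W\big(\law(\chi(M)\mid h_i,M,\xi),\,\nu_i\big)=O(\sqrt\Delta\log\Delta)$. The same holds with $\xi_A$ or $\xi_B$ in place of $\xi$.
\end{lemma}

\begin{proof}
The second claim follows from the first by convexity of $\W$. We omit the index $i$.

\emph{The effect of pinning.} Let $F$ be a function of the slots and $(\sigma,w,M,\xi)$ with $H(F)=O(\Delta^9\log\Delta)$. Extend $U$ to $P$ independent uniform clients. By the chain rule,
\[
\frac1N\sum_{v\in V}I(\chi(v);F\mid h)
=\frac1P\sum_{p=0}^{P-1}I\big(\chi(u_{p+1});F\mid\bar h,\ok,u_{\le P},\chi(u_{\le p})\big)\le\frac{H(F)}P .
\]
If $v$ is a fresh uniform client from the side of a given slot, then (F1) yields
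\begin{equation}\label{eq:pin}
\E\,\|\law(\chi(v)\mid h,F,v)-\mu(v)\|\le2\sqrt{H(F)/P}\le\Delta^{-9}.
\end{equation}
We bound $\W$ by (F2), exposing first the colors of $s_1,\dots,s_d$ and then those of the decoys.

\emph{Decoys.} For a decoy $v$, the identities of the later decoys are independent of all else and can be dropped from the conditioning. Apply \eqref{eq:pin}, where $F$ consists of $\xi$ and the earlier entries with their colors. All decoys together contribute at most $dK\Delta^{-9}\le1$.

\emph{Real entries.} The entry $s_j$ contributes $\E\|\law(\chi(s_j)\mid h,S,\chi(s_{<j}))-\mu(s_j)\|$. Let $\kappa_j=I(s_j;\Pi\mid Z,s_{<j})$, so that $\sum_j\kappa_j=\kappa$. By (F1), dropping $s_{>j}$ from the conditioning costs at most $\sqrt{\iota_j}$, where $\iota_j=I(\chi(s_j);s_{>j}\mid h,s_{\le j},\chi(s_{<j}))$. Two applications of the chain rule give
\[
\sum_j\iota_j=\sum_{j<k}I\big(\chi(s_j);s_k\mid h,s_{<k},\chi(s_{<j})\big)=\sum_kI\big(\chi(s_{<k});s_k\mid h,s_{<k}\big)\le\sum_k\kappa_k .
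\]
The last step holds because $h$ and $\chi$ are functions of $(Z,U,\Pi)$.

Let $F=(s_{<j},\chi(s_{<j}))$. It remains to bound the distance between the laws of $(h,F,s_j,\chi(s_j))$ and $(h,F,s_j,x)$, where $x\sim\mu(s_j)$. Both tuples are generated from $(Z,U,\Pi,s_{<j},s_j)$. By (F1), replacing $s_j$ here with a fresh uniform client from its side changes the law by at most $\sqrt{\kappa_j}$. After this replacement \eqref{eq:pin} applies, so the distance is at most $2\sqrt{\kappa_j}+\Delta^{-9}$. By Cauchy--Schwarz, the real entries contribute at most $3\sqrt{d\kappa}+1$. Lemma~\ref{lem:info}(a) completes the proof.
\end{proof}

\subsection{Maintaining a Tentative Coloring}\label{ssec:protocol}

We call the probability space above the \emph{true experiment}. We now imitate it by a protocol in which Alice holds $\xi_A$, Bob holds $\xi_B$, a helper holds both, and everyone sees all messages. The \emph{public setup} $(h_0,M,\varphi_0)$ is drawn with public coins: first $h_0$ with its true law, then $M$ with independent uniform entries on the sides given by $h_0$, and then $\varphi_0\sim\nu_0$.

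\begin{lemma}\label{lem:protocol}
There is a public-coin protocol in which the helper sends $L$ bits and the players agree on colorings $\varphi_1,\dots,\varphi_T\in[C]^{d\times K}$. If $\xi$ is uniform and independent of the public setup, then:
\begin{enumerate}
\item[(a)] The expected number of \emph{changes}, i.e., of triples $(i,j,k)$ with $\varphi_i(j,k)\ne\varphi_{i-1}(j,k)$, is $O(\sqrt\Delta\log^3\Delta)$.
\item[(b)] Except with probability $\Delta^{-10}$, if $h_0$ contains $\ok=1$, then $\varphi_T(j,\xi_j)\ne\varphi_T(j',\xi_{j'})$ for every $A$-slot $j$ and $B$-slot $j'$.
\item[(c)] Alice and Bob send $O(\sqrt\Delta\log^4\Delta)$ bits in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
We first allow long messages. Step $i$ produces $\Omega_i$, and hence $h_i$, together with $\varphi_i$.

In a helper step, the helper computes $\Omega_i$ from $h_{i-1}$ and $S=(M_{j,\xi_j})_j$ and sends it. Then $\varphi_i$ is drawn with public coins from an optimal coupling of $\nu_{i-1}$ and $\nu_i$, conditioned on $\varphi_{i-1}$.

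In an Alice step, Alice uses $(h_{i-1},M,\xi_A)$ to define a joint law of $(\psi,\Omega,\varphi,\varphi')$:
\begin{itemize}
\item $(\psi,\Omega)$ has the true conditional law of $(\chi(M),\Omega_i)$ given $(h_{i-1},M,\xi_A)$;
\item $\varphi$ is drawn from $\psi$ by an optimal coupling of $\law(\psi)$ with $\nu_{i-1}$;
\item $\varphi'$ is drawn from $(\psi,\Omega)$ by an optimal coupling of $\law(\psi\mid\Omega)$ with the distribution $\nu_i$ for the history $(h_{i-1},\Omega)$.
\end{itemize}
She samples $(\Omega,\varphi')$ conditioned on $\varphi=\varphi_{i-1}$ and sends it as $(\Omega_i,\varphi_i)$. Bob steps are symmetric. By induction, the protocol satisfies
\begin{equation}\label{eq:inv}
\law(\varphi_i\mid h_i,M,\xi)=\nu_i .
\end{equation}
Indeed, if \eqref{eq:inv} holds before an Alice step, then given $(h_{i-1},M,\xi)$, the triple $(\varphi_{i-1},\Omega_i,\varphi_i)$ has exactly the law of $(\varphi,\Omega,\varphi')$. In a helper step, $\Omega_i$ is determined by $(h_{i-1},M,\xi)$.

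\emph{Closeness to the true experiment.} The protocol generates $(h_T,M,\xi)$ as the true experiment does, with two exceptions. It draws $(M,\xi)$ given $(\sigma,w)$ rather than given $h_0$. It also draws the steps of Alice and Bob without conditioning on the other player's part of $\xi$. In the true experiment, $(M,\xi)$ is generated from $(\sigma,w,S)$ with fresh randomness. Therefore $I(M,\xi;h_0\mid\sigma,w)=I(S;\Theta\mid Z,U)$, and in an Alice step
\[
I(\Omega_i;\xi_B\mid h_{i-1},M,\xi_A)\le I(\Omega_i;M,\xi\mid h_{i-1},X_w)=I(\Omega_i;Y_w\mid h_{i-1},X_w).
\]
The analogous bound holds in a Bob step. By the chain rule and Lemma~\ref{lem:info}, the true law of $(h_T,M,\xi)$ has relative entropy at most $(T+2)\eta$ with respect to its law in the protocol. So the two laws are within distance $\Delta^{-10}$.

(a) Given $(h_{i-1},M,\xi)$, the expected number of changes in an Alice step is at most
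\[
\W\big(\law(\chi(M)\mid h_{i-1},M,\xi_A),\nu_{i-1}\big)+\E_{\Omega}\,\W\big(\law(\chi(M)\mid h_{i-1},\Omega,M,\xi_A),\nu_i\big),
\]
where the laws are those of the true experiment. The same bound holds with $\xi_B$ in a Bob step. It holds with $\xi$ in a helper step by the triangle inequality, since the two conditional laws then coincide. By Lemma~\ref{lem:product}, its true expectation is $O(\sqrt\Delta\log\Delta)$. Passing to the protocol adds at most $2dK\Delta^{-10}\le1$. Now sum over the $T$ steps.

(b) Except with probability $\Delta^{-10}$, the outcome $(h_T,M,\xi)$ has positive true probability. Then $h_T$ determines $\chi$, so $\varphi_T=\chi(M)$ by \eqref{eq:inv}. The clients $s_j$ and $s_{j'}$ are distinct neighbors of $w$, so their colors differ if $\ok=1$.

(c) In the true experiment, $d\log K-H(\xi\mid h_T,M)\le I(S;h_T\mid\sigma,w)\le\kappa$. By (F3), this quantity is at most $\kappa+2$ in the protocol. By \eqref{eq:inv}, $\varphi_T$ gives no further information about $\xi$. Given $\varphi_T$, the earlier colorings are described by listing the changes, at $O(\log\Delta)$ bits each. Hence, by (a),
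\[
I(\xi;\,h_T,M,\varphi_0,\dots,\varphi_T)=O(\sqrt\Delta\log^4\Delta).
\]
By the chain rule, this bounds the sum, over the steps of Alice and Bob, of the information that $(\Omega_i,\varphi_i)$ carries about the sender's input given $(h_{i-1},M,\varphi_{<i})$. Transmit each such message by (F5), applied conditionally on $(h_{i-1},M,\varphi_{<i})$ and with fresh public coins. The simulation is exact, and its expected total length is $O(T+\sqrt\Delta\log^4\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $t$ be the largest integer with $(400\lambda t^2)^t\le\Delta^{1/5}$. Since $\lambda\le\Delta^{1/6}$, we have $1\le t\le\log\Delta$ and $t=\Omega(\log\Delta/\log(\lambda\log\Delta))$. Let $g=\lfloor\ell/t\rfloor\ge\Delta/(10t)$. We use Lemma~\ref{lem:protocol} to solve the problem of Section~\ref{ssec:coll}.

\paragraph{The labels.}
Draw the public setup, and let $\pi$ be the average of $\mu_0(v)$ over $v\in V$. Split each color $x$ into $\lceil C\pi(x)\rceil$ labels that share its probability equally. The resulting distribution $\rho$ has at most $2C$ labels, each of probability at most $1/C$. So $q=\sum_x\rho(x)^2$ lies in $[1/(2C),1/C]$. Give Alice and Bob $t\times g$ arrays of independent samples from $\rho$.

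The number of colliding pairs in one row has mean $g^2q$ and second moment at most $g^2q(1+2g/C+g^2/C)\le2g^2q$. It is therefore positive with probability at least $g^2q/2\ge1/(400\lambda t^2)$. For every $h_0$, a solution thus exists with probability at least $\Delta^{-1/5}$.

\paragraph{From labels to pointers.}
Except with probability $e^{-\Omega(\Delta)}$, relay $w$ has at least $\ell$ slots on each side. Alice assigns her labels to her first $tg$ slots. For such a slot $j$, she picks $\xi_j$ uniformly among the $k$ for which $\varphi_0(j,k)$ is the color of the label, and gives up if there is none. Her other pointers are uniform. Bob does the same.

Let $\hat\pi_j$ be the empirical distribution of row $j$ of $\varphi_0$. If the color were drawn from $\hat\pi_j$ instead of $\pi$, then $\xi_j$ would be exactly uniform. Given $h_0$, the entries of row $j$ are independent samples from the average of $\mu_0(v)$ over the side of $j$. The split is independent of $\chi$. So by (F6) and convexity, the averages over $V_A$ and $V_B$ are each at expected distance at most $\sqrt{2C/N}$ from $\pi$. By (F6) again, $\E\|\hat\pi_j-\pi\|=O(\sqrt{C/K})$. Summing over $j$, we can couple the players' pointers with uniform pointers that are independent of the setup, so that they agree and nobody gives up, except with probability $O(1/\Delta)$.

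\paragraph{Finding the collisions.}
The players run the protocol of Lemma~\ref{lem:protocol}. Then Alice and Bob each send the position and label of every labeled slot $j$ of theirs whose entry $(j,\xi_j)$ ever changed. If $\ok=1$ and the conclusion of part~(b) holds, every collision involves such a slot, so one of the two now knows of it. For each row, each player reports one known collision if there is any. Finally, both confirm the resulting solution against their arrays, or else they output ``fail''. These additions cost $O(\log\Delta)$ bits per change and per row.

Abort if Alice and Bob would exceed $D=\Delta^{3/4}$ bits. By Markov's inequality, this has probability $O(\Delta^{-1/4}\log^4\Delta)$. As $\Pr[\ok=1]\ge1/2$, the players find a solution with probability at least
\[
\tfrac12\Delta^{-1/5}-O(\Delta^{-1/4}\log^4\Delta)\ge\tfrac14\Delta^{-1/5}.
\]

Now replace the helper by $L$ public random bits. With probability $2^{-L}$ they equal what the helper would have sent, and the final confirmation prevents wrong answers. Fix the setup and all coins in the best way. This gives a deterministic protocol for a fixed $\rho$, so Lemma~\ref{lem:coll} yields
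\[
2^{-L}\cdot\tfrac14\Delta^{-1/5}\le2^{-D}+4(16Dg/C)^t\le5\,(2\Delta^{-1/4})^t .
\]
Therefore $L\ge t(\frac14\log\Delta-1)-\frac15\log\Delta-5=\Omega(t\log\Delta)$. \qed

\section{Coloring with $(1+\eps)\Delta^2$ Colors}\label{sec:eps}

\paragraph{Notation.}
Let $N[w]$ be the closed neighborhood of $w$, and let $N^2(v)$ be the set of \emph{d2-neighbors} of $v$, i.e., the other nodes within distance two. Following~\cite{HKM20}, we call uncolored nodes \emph{live}. The set $F_v$ of \emph{free} colors of $v$ consists of those held by no d2-neighbor. In a \emph{trial}, live nodes propose sets of colors. A node adopts one of its proposals if that color is free and is not proposed by any d2-neighbor with a smaller identifier. The coloring thus stays proper.

An event holds with high probability (w.h.p.) if, for any desired constant $c$, the constants can be chosen so that it fails with probability at most $n^{-c}$. All algorithms follow a fixed schedule based on the w.h.p.\ bounds below. Exceeding such a bound counts as a failure.

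\subsection{Support Functions: Random Tapes and Lists}

The first tool is Newman's argument~\cite{New91}, which was used for color sampling in~\cite{HN23}. Its proof is in Appendix~\ref{app:tapes}.

\begin{lemma}\label{lem:tapes}
At the cost of one round, we may assume that each node knows the entire random tapes of its neighbors.
\end{lemma}

Suppose that live nodes have lists of colors, of length $\poly(n)$, that are known to their neighbors. A list entry of a node in $N[w]$ is \emph{contested at $w$} if another node of $N[w]$ holds or lists its color. Naming a conflict is expensive, but it has to be done only once.

\begin{lemma}\label{lem:lists}
Suppose that at most $k=O(\log n)$ entries are contested at each node. After $O(k)$ rounds of setup, each of the following takes $O(1)$ rounds, any number of times: informing all nodes which of their entries are free, and running a trial in which each node proposes an interval of its list.
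\end{lemma}

\begin{proof}
In the setup, $w$ broadcasts the owner and position of each contested entry. From then on, nodes announce their intervals and adopted colors, and $w$ answers with $O(1)$ bits per contested entry, in the announced order.
\end{proof}

To count contested entries, suppose that the lists in $N[w]$ have $x$ independent entries in total. Suppose also that each entry takes any given color with probability at most $1/s$, and that at most $y$ of the possible colors are held in $N[w]$. Expose the entries one by one, and call an entry a \emph{repeat} if its color is held or has appeared before. There are at most twice as many contested entries as repeats, and the repeats obey (F7) with
\begin{equation}\label{eq:repeat}
\mu=x(x+y)/s .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:eps}}

We use single trials followed by a trial with many colors, as introduced in~\cite{SW10}.

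\paragraph{Large degree: $\Delta\ge\log^4n$.}
Each node lists $k=\lceil2\log\log n/\log\lambda\rceil$ uniform colors and proposes them one at a time. Given the past and the proposals of nodes with smaller identifiers, a proposal fails with probability at most $1/\lambda$. By (F7), each $N[w]$ then has $O(\Delta/\log^2n)$ live nodes, w.h.p. Each live node now lists $\Theta(\log n)$ new uniform colors and proposes them all. Its d2-neighbors hold or propose at most $(1+\eps/2)\Delta^2$ colors, so it succeeds w.h.p.

In both stages, \eqref{eq:repeat} gives $\mu=O(k^2/\lambda)$. Let $j=\lceil c\log n/\log(\lambda\log n)\rceil$ for a large constant $c$. If $\lambda\le\log n$, then $k=O(\log\log n)$ and $e\mu/j\le(\log n)^{-1/2}$. Otherwise $k\le2$ and $e\mu/j\le\lambda^{-1/2}$. In either case $(e\mu/j)^j\le n^{-c/4}$. By (F7) and Lemma~\ref{lem:lists}, the algorithm takes $O(j+k)=O(j)$ rounds.

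\paragraph{Small degree: $\Delta<\log^4n$.}
Let $r=\lceil\log\log n\rceil$ and $\tau=\lceil\log n/r\rceil$. If $\Delta<r^2$, simulate the deterministic $O(\Delta^2+\log^*n)$-round \CONGEST algorithm for $\Delta^2+1$ colors from~\cite{HKM20}, with overhead $O(\Delta)$.

Otherwise, use only $\lceil(1+\eps)\Delta^2\rceil$ colors, and first compute short names. Repeatedly, each unnamed node proposes one of $\lceil\log^{10}n\rceil$ names, and each $w$ broadcasts the names that occur more than once in $N[w]$. A node keeps its name if no neighbor reports it. By \eqref{eq:repeat} and (F7), w.h.p.\ $w$ reports $O(\tau)$ names, which takes $O(1)$ rounds. An attempt fails with probability at most $1/\log^2n$, so $O(\tau)$ attempts suffice.

With these names as identifiers, a trial with $O(\tau)$ contested entries takes $O(1)$ rounds, including its setup. Run $\tau$ trials with one uniform color each. By (F7), every node then has $O(r)$ live d2-neighbors, w.h.p. Next, run $O(\tau)$ trials with $r$ uniform colors each. In each of them $O(r^2)$ entries are contested at a node, and at most $\Delta^2+O(r^2)\le(1+\eps/2)\Delta^2$ colors are blocked for a live node. So a node fails each of these trials with probability $e^{-\Omega(r)}$, and w.h.p.\ all nodes get colored. \qed

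\section{Coloring with $\Delta^2+1$ Colors}\label{sec:exact}

Let $C=\Delta^2+1$. The \emph{slack} of a live node $v$ is $|F_v|$ minus its number of live d2-neighbors. It is at least $1$, and it never decreases.

\subsection{Overview}

If nodes are processed in random order, then late nodes need long lists to hit a free color, but there are few of them. This is the idea behind the asymmetric palette sparsification of Assadi and Yazdanyar~\cite{AY25}. Here it leads to $\Theta(\log\Delta)$ consecutive stages. Each stage makes some relay name nearly $\log n$ conflicts with colored nodes, for nearly $\log^2n$ rounds in total.

We arrange that only $O(\log\log n)$ stages are this expensive. As in~\cite{FGHKN23}, we reserve a small set of colors. We then \emph{saturate} the other colors, so that a node keeps many of them free only if it has almost as much slack. Conflicts on reserved colors are rare enough to be named in advance for all stages at once. A node that runs out of reserved colors must have large slack, and all such nodes can be finished together.

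\subsection{Support Functions: Sampling, Thinning and Finishing}

The next lemma finds a missing color by linear sketching, in the spirit of~\cite{JST11}.

\begin{lemma}\label{lem:sample}
Suppose that each participating live node $v$ knows a number $a_v$ with $1\le a_v\le|F_v|$. There is a trial in which the participants independently propose at most one color each, and $v$ proposes each $x\in F_v$ with probability at least $1/(32|F_v|)$. Each node $w$ broadcasts $O(1)$ messages, plus $O(1)$ for each participant that it \emph{addresses}. Given the choices of all nodes with smaller identifiers than $v$, node $w$ addresses $v$ with probability at most $4\Delta/a_v$.
\end{lemma}

\begin{proof}
For a neighbor $w$ of $v$, let $R_w$ be the set of colors held in $N[w]$, so $|R_w|\le\Delta$. Let $E_v\supseteq F_v$ be the set of colors that lie in an even number of these sets. As $\sum_w|R_w|<C$, fewer than $|F_v|$ colors lie in two or more sets. Hence $|E_v|\le2|F_v|$.

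The tape of $v$ gives each color an independent \emph{level}, which equals $j\ge0$ with probability $2^{-j-1}$. The levels from $\lfloor\log a_v\rfloor$ to $\lceil\log C\rceil+1$ are \emph{visible}, and $v$ announces this range. Each neighbor $w$ tells $v$, for each visible level, the parity of the number of colors of $R_w$ at that level. From this, $v$ computes the same parities for $E_v$. It announces the highest visible level $j$ with odd parity, if there is one. Each $w$ returns the XOR of the colors of $R_w$ at level $j$, from which $v$ computes the same XOR for $E_v$. If the result is a color of level $j$, then $v$ proposes it. Each $w$ then reports the proposals that it rejects.

Let $j^*=\lceil\log|E_v|\rceil+1$, which is a visible level. A color $x\in F_v$ is proposed whenever it has level $j^*$ and the rest of $E_v$ has lower levels. This has probability at least $2^{-j^*-2}\ge1/(16|E_v|)$.

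All-zero answers and acceptances are not sent. So $w$ addresses $v$ only if some color that is visible to $v$ is held in $N[w]$, or is proposed there by a node with a smaller identifier. There are at most $2\Delta$ held or proposed colors, and each is visible with probability at most $2/a_v$.
\end{proof}

\begin{observation}\label{obs:sleep}
Let $v$ have at least $a$ free colors, and let each live node \emph{sleep} independently with probability at least $\theta$, where $\theta a\ge\log^2n$. Then w.h.p.\ $v$ keeps at least $\theta a/2$ free colors as long as no sleeping node is colored.
\end{observation}

Indeed, $v$ has fewer than $|F_v|$ live d2-neighbors. So $|F_v|$ minus the number of awake ones dominates a binomial variable with parameters $|F_v|$ and $\theta$.

\begin{quote}
\textbf{Algorithm} \alg{Thin}$(U,Q)$, for a set $U$ of live nodes and a set $Q$ of forbidden colors.

\emph{Precondition:} Each $v\in U$ knows numbers $a_v\le|F_v|$ and $b_v\le\slack(v)$. For every $w$, we have $\sum_{v\in U\cap N[w]}\Delta/a_v=O(\log n)$.

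Each $v\in U$ draws a wake-up time $T_v\ge1$ with $\Pr[T_v>i]=\theta_i:=(1-2^{-10})^i$. In phase $i$, each live $v\in U$ with $T_v\le i$ participates with probability $1/2$ in the trial of Lemma~\ref{lem:sample}, with parameter $a_{v,i}=\max\{b_v,\theta_ia_v/2\}$. Proposals in $Q$ are withheld.
\end{quote}

\begin{lemma}\label{lem:thin}
Run \alg{Thin} for $i_0=O(\log n)$ phases, and suppose that $a_{v,i_0}\ge\max\{\log^2n,4|Q|\}$ for all $v\in U$. Then w.h.p.:
\begin{enumerate}
\item[(a)] Each phase takes $O(\log n)$ rounds. At the end, each live $v\in U$ has $|F_v|\ge a_{v,i_0}$, and each $N[w]$ contains $O(\theta_{i_0}\Delta+\log n)$ live nodes of $U$.
\item[(b)] If $b_v\ge a_v/\polylog n$ for all $v\in U$, and $i_0=\Theta(\log n)$ is large enough, then all of $U$ is colored, in $O(\log n\log\log n)$ rounds in total.
\end{enumerate}
\end{lemma}

\begin{proof}
By Observation~\ref{obs:sleep} and the monotonicity of slack, w.h.p.\ $|F_v|\ge a_{v,i}$ until the end of phase $i$. By a Chernoff bound, w.h.p.\ at most $5|F_v|/8$ d2-neighbors of $v$ participate in any one phase. All events below are understood to include that these two statements have held so far.

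Expose the proposals in order of identifiers. A participant $v$ has at least $|F_v|/8$ free colors outside $Q$ that no d2-neighbor has proposed yet. So it succeeds with probability at least $2^{-8}$. Taking the participation coins into account, any $j$ given awake nodes all survive a phase with probability at most $(1-2^{-9})^j$. Moreover,
\[
\E\big[(1-2^{-9})^{\max\{0,\,i-T_v+1\}}\big]\le\theta_i\Big(1+2^{-10}\sum_{k\ge1}\Big(\frac{1-2^{-9}}{1-2^{-10}}\Big)^{k}\Big)\le2\theta_i .
\]
Hence any $j$ given nodes of $U$ are all live after phase $i$ with probability at most $(2\theta_i)^j$. With (F7), this gives the claims about live nodes in (a) and (b).

By Lemma~\ref{lem:sample}, the nodes that $w$ addresses in phase $i$ then obey (F7) with
\[
\mu_i=\sum_{v\in U\cap N[w]}8\theta_{i-1}\Delta/a_{v,i}=O(\log n).
\]
This proves (a). In (b), we also have $\mu_i\le\theta_i\polylog n$, which is $e^{-\Omega(i)}$ after $O(\log\log n)$ phases. From then on, phase $i$ takes $O(1+(\log n)/i)$ rounds by (F7). Summing over $i$ proves (b).
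\end{proof}

\begin{lemma}\label{lem:finish}
If each $N[w]$ contains $O(\log n)$ live nodes, then the coloring can be completed in $O(\log n\log\log n)$ rounds, w.h.p.
\end{lemma}

\begin{proof}
In each phase, every live node participates with probability $1/2$ in the trial of Lemma~\ref{lem:sample}, with $a_v=1$. If each $N[w]$ has at most $k$ live nodes, a phase takes $O(k)$ rounds.

Let $k$ exceed a large constant, and suppose that $N[w]$ has more than $k/2$ live nodes. They are d2-neighbors of each other, so each has more than $k/2$ free colors. With probability $1-e^{-\Omega(k)}$, each such $v$ has at most $5|F_v|/8$ participating d2-neighbors and, as in the last proof, $\Omega(k)$ of these nodes get colored. A constant number of such phases reduces their number to $k/2$. W.h.p.\ this happens within $O(1+(\log n)/k)$ phases. So halving $k$ takes $O(\log n)$ rounds, and $O(\log\log n)$ halvings make $k$ constant.

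From then on, a phase takes $O(1)$ rounds. In expectation, at most $|F_v|/2$ d2-neighbors of $v$ participate, so $v$ is colored with probability at least $1/128$. Another $O(\log n)$ phases suffice.
\end{proof}

\subsection{Algorithm Description}

If $\Delta\le2\log n$, then Lemma~\ref{lem:finish} applies directly. If $2\log n<\Delta<\log^{12}n$, we first run \alg{Thin} on all nodes, with $Q=\emptyset$, $a_v=C$ and $b_v=0$, for the $O(\log\log n)$ phases with $\theta_i\ge(\log n)/\Delta$. Lemma~\ref{lem:finish} then applies.

From now on let $\Delta\ge\log^{12}n$. Fix a set $Q$ of $m=\lceil C/\log^4n\rceil$ \emph{reserved} colors, and call the others \emph{ordinary}. Let $\delta=m/C$, and let $f(v)=|F_v\setminus Q|$. Let $k=\lceil c\log n\rceil$ for a large constant $c$.

\begin{quote}
\textbf{Algorithm} \alg{Broadcast-d2-Color}
\begin{enumerate}
\item Run one trial in which each node, with probability $1/200$, proposes a uniform color.
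\item Run \alg{Thin} on all live nodes, with $Q$ forbidden, $a_v=C/2$ and $b_v=0$, for the phases with $\theta_i\ge16\delta$.
\item \alg{Saturate}: each live node draws $k$ independent uniform samples from its current set $F_v\setminus Q$ and proposes them in $k$ consecutive trials.
\item \alg{UseReserve} (Section~\ref{ssec:reserve}).
\item Run \alg{Thin} on the nodes that stalled in Step~4. Then apply Lemma~\ref{lem:finish}.
\end{enumerate}
\end{quote}

Step~1 generates slack. Let $e(v)$ be the number of pairs in $N^2(v)$ that are d2-neighbors of each other. The \emph{sparsity} of $v$ is $\zeta_v=\big(\binom{\Delta^2}2-e(v)\big)/\Delta^2$. We use the following known result, applied to the square of $G$.

\begin{proposition}[{\cite[Lemma 3.1]{EPS15}, in the form of \cite[Lemma 2.12]{FGHKN23}}]\label{prop:slack}
After Step~1, node $v$ has slack $\Omega(\zeta_v)$ with probability $1-e^{-\Omega(\zeta_v)}$.
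\end{proposition}

Step~1 takes $O(\log n)$ rounds by \eqref{eq:repeat} and Lemma~\ref{lem:lists}. W.h.p.\ it colors at most $\Delta/100$ nodes of each $N[w]$, and at most $\delta\Delta/100$ of them with reserved colors. So every node has at least $C/2$ free colors, and it has at least $m/2$ free reserved colors until Step~4 begins.

By Lemma~\ref{lem:thin}(a), Step~2 takes $O(\log n\log\log n)$ rounds. Afterwards, w.h.p.\ for some constant $c_1\ge1$,
\begin{equation}\label{eq:state}
\text{each $N[w]$ has at most $c_1\delta\Delta$ live nodes, and each live $v$ has $f(v)\ge3m$.}
\end{equation}
In particular, each node has at most $c_1m$ live d2-neighbors.

\subsection{Saturating the Ordinary Colors}

\begin{lemma}\label{lem:saturate}
W.h.p., \alg{Saturate} takes $O(\log n)$ rounds, and afterwards every live node $v$ has $f(v)\le\Lambda\cdot\slack(v)$, where $\Lambda=O(\log^8n)$.
\end{lemma}

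\begin{proof}
\emph{Implementation.} Each live node lists $\lceil k/\delta\rceil$ uniform colors. Each $w$ reports the entries in $N[w]$ whose color is held in $N[w]$. By \eqref{eq:state} and (F7), there are $O(\log n)$ of them. W.h.p.\ at least $k$ entries of each list are free and ordinary. The node takes the first $k$ as its samples and broadcasts them. For the lists of samples, \eqref{eq:repeat} applies with $x\le c_1\delta\Delta k$, $y=0$ and $s=3m$, so $\mu=O(\delta\log^2n)\le1$. By Lemma~\ref{lem:lists}, all $k$ trials take $O(\log n)$ rounds.

\emph{Progress.} Fix $v$ and write $\zeta=\zeta_v$. If $\zeta>\delta m/16$, then $\slack(v)=\Omega(\delta^2C)$ by Proposition~\ref{prop:slack}, and the claim follows from $f(v)\le C$. The claim also follows if $\slack(v)$ ever reaches $m/4$. So let $z:=16\zeta/\delta\le m$, and call $v$ \emph{open} while it is live, $\slack(v)<m/4$ and $f(v)>2z$. A node that stops being open never becomes open again.

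For $u\in N^2(v)$, let $z_u=\Delta^2-1-|N^2(u)\cap N^2(v)|\ge0$. Then $\sum_uz_u\le2\zeta\Delta^2$, so at most $m/8$ of these nodes have $z_u>z$. While $u$ and $v$ are live, both $|F_u\setminus F_v|$ and $|F_v\setminus F_u|$ are at most $z_u$.

Suppose that $v$ is open before a trial. Since $|F_v|\ge m/2$, it has at least $m/4$ live d2-neighbors. At least $m/8$ of them have $z_u\le z$. Consider such a node $u$. At the start of \alg{Saturate}, $|F_v|\le c_1m+m/4$, so $u$ samples from a set of size at most $(c_1+2)m$. At least $f(v)-z\ge f(v)/2$ colors of this set are now free for both $u$ and $v$. So $u$ proposes such a color with probability $\Omega(f(v)/m)$. Given this, no other node of $N^2(u)\cup N^2(v)$ proposes the same color with probability at least $(1-1/(3m))^{2c_1m}=\Omega(1)$. In that case $u$ removes from $F_v$ a color that no other node removes.

Summing over $u$, the expected decrease of $f(v)$ is $\Omega(f(v))$. Hence the expectation of $f(v)\cdot\mathbf 1[v\text{ is open}]$ drops by a constant factor in every trial, and w.h.p.\ $v$ is not open after $k$ trials. The only case left is $f(v)\le2z=32\zeta/\delta$. By Proposition~\ref{prop:slack} and $\slack(v)\ge1$, w.h.p.\ $\zeta=O(\slack(v)\log n)$, and the claim follows.
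\end{proof}

The inequality of Lemma~\ref{lem:saturate} stays true later, because $f(v)$ never increases and slack never decreases.

\subsection{Using the Reserved Colors}\label{ssec:reserve}

Let $\tau_i=(1-1/(256c_1))^i$ and $\alpha_i=\tau_im/8$. Let $i^*=O(\log\Delta)$ be the last index with $\tau_im\ge\Delta$.

\begin{quote}
\textbf{Algorithm} \alg{UseReserve}

Each live node $v$ draws a \emph{batch} $i(v)\ge1$ with $\Pr[i(v)>i]=\tau_i$. If $i(v)>i^*$, the node is \emph{postponed}. Otherwise it lists three segments of $\lceil2km/\alpha_{i(v)}\rceil$ uniform reserved colors each. For $i=1,\dots,i^*$, the nodes of batch $i$ do the following.
\begin{enumerate}
\item A node with fewer than $k$ free entries in its first segment \emph{stalls} and stops.
\item In each of $\lceil2\log\log n\rceil$ trials, every other live node of the batch proposes the next free entry of its second segment.
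\item Those among them that are still live propose their whole third segment.
\end{enumerate}
\end{quote}

\begin{lemma}\label{lem:reserve}
W.h.p., \alg{UseReserve} takes $O(\log n\log\log n)$ rounds, and the following hold afterwards.
\begin{enumerate}
\item[(a)] Every live node is stalled or postponed, and each $N[w]$ contains $O(\log n)$ postponed nodes.
\item[(b)] Every stalled node has $f(v)\ge\alpha_{i(v)}$, and the sum of $\Delta/\alpha_{i(v)}$ over the stalled nodes of each $N[w]$ is $O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Load and time.} By \eqref{eq:state}, the expected number of postponed nodes in $N[w]$ is $O(\delta\Delta\cdot\Delta/m)=O(1)$. Give each other live node the weight $\Delta/\alpha_{i(v)}\le8$. Each batch contributes $O(1)$ expected weight to $N[w]$. By Chernoff bounds, w.h.p.\ both the number of postponed nodes and the total weight in $N[w]$ are $O(\log n)$.

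The lists in $N[w]$ therefore have total length $x=O((km/\Delta)\log n)=O(\delta\Delta\log^2n)$. With $y\le\delta\Delta$ and $s=m$, \eqref{eq:repeat} gives $\mu=O(\delta\log^4n)=O(1)$. By Lemma~\ref{lem:lists}, one setup of $O(\log n)$ rounds serves all batches, and each batch then takes $O(\log\log n)$ rounds.

\emph{Stalled nodes.} Consider a node $v$ of batch $i$ at the start of that batch. Its list has had no effect on the coloring so far. By Observation~\ref{obs:sleep} with $a=m/2$, we have $|F_v|\ge2\alpha_i$. By Chernoff bounds, w.h.p.\ $v$ stalls if $|F_v\cap Q|<\alpha_i/4$, and it does not stall if $|F_v\cap Q|\ge\alpha_i$. So a stalled node has $f(v)\ge\alpha_i$. As \alg{UseReserve} assigns no ordinary colors, this proves (b).

\emph{The other nodes.} In expectation, $v$ has at most $c_1m(\tau_{i-1}-\tau_i)\le\alpha_i/16$ d2-neighbors in its batch, and w.h.p.\ at most $\alpha_i/8$. Suppose that $v$ does not stall. Then throughout the batch, its free reserved colors outnumber its live d2-neighbors in the batch by at least $\alpha_i/8$. So w.h.p.\ its second segment does not run out. Each of its single proposals is uniform in $F_v\cap Q$ and succeeds with probability at least $1/2$, given the proposals of nodes with smaller identifiers.

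By (F7), $O(\alpha_i/\log^2n)$ d2-neighbors of $v$ take part in the last trial. Fix $\lceil\alpha_i/8\rceil$ free reserved colors of $v$. The third segments of those d2-neighbors hit $O(\alpha_i/\log n)$ of them in expectation, and w.h.p.\ at most half. The third segment of $v$ misses all the remaining ones with probability at most $e^{-k/8}$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Steps 1--4 take $O(\log n\log\log n)$ rounds. In Step~5, run \alg{Thin} on the stalled nodes, with no forbidden colors, $a_v=\alpha_{i(v)}$ and $b_v=a_v/\Lambda$. Its precondition holds by Lemmas~\ref{lem:saturate} and~\ref{lem:reserve}(b). Moreover, $b_v\ge\Delta/(8\Lambda)\ge\log^2n$. By Lemma~\ref{lem:thin}(b), all stalled nodes are colored in $O(\log n\log\log n)$ rounds. Only postponed nodes remain, and by Lemma~\ref{lem:reserve}(a), Lemma~\ref{lem:finish} colors them within the same bound.
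\end{proof}

\appendix

\section{Information and Concentration Bounds}\label{app:facts}

\begin{description}
\item[(F1)] Pinsker's inequality gives $\|\mu-\nu\|\le\sqrt{\KL(\mu\,\|\,\nu)}$. With Jensen's inequality, it follows that $\E\|\law(A\mid B,F)-\law(A\mid F)\|\le\sqrt{I(A;B\mid F)}$.

\item[(F2)] $\W$ is a metric and is convex in each argument. For a random string $A$ and a product distribution $\nu=\bigotimes_j\nu_j$, coupling one coordinate at a time as in~\cite{Mar86} gives
\[
\W(\law(A),\nu)\le\sum_j\E\|\law(A_j\mid A_{<j})-\nu_j\|.
\]

\item[(F3)] If two laws of $(A,B)$ are at distance $\eps$, and $A$ takes at most $2^b$ values, then their values of $H(A\mid B)$ differ by at most $\eps b+1$. To see this, write the laws as mixtures with a common component of weight $1-\eps$. Conditioning on the component lowers $H(A\mid B)$ by at most one bit.

\item[(F4)] Let $\mu$ be a distribution on strings and $\nu$ a product distribution. If a random set $J$ contains each coordinate with probability at most $\gamma$, then the marginals on $J$ satisfy $\E\KL(\mu_J\,\|\,\nu_J)\le\gamma\KL(\mu\,\|\,\nu)$. This form of Shearer's inequality follows from the chain rule: by convexity, the term of a coordinate only grows when it is conditioned on all earlier coordinates.

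\item[(F5)] (\cite{HJMR10}; in this form, \cite[Section III]{LE18}.) Let $(A,B)$ be jointly distributed. Using public coins independent of $A$, a sender who knows $A$ can send a prefix-free message from which the receiver obtains an exact sample of $\law(B\mid A)$. The expected length is at most $I(A;B)+\log(I(A;B)+1)+5$.

\item[(F6)] The empirical distribution of $k$ independent samples from a distribution on $C$ values is at expected distance at most $\sqrt{C/k}$ from that distribution. The same holds for $k$ samples without replacement from a population. Both follow from the variance of each frequency and Cauchy--Schwarz.

\item[(F7)] Suppose that events $E_1,E_2,\dots$ satisfy $\Pr[\bigcap_{i\in J}E_i]\le\prod_{i\in J}p_i$ for all sets $J$, and let $\mu\ge\sum_ip_i$. By a union bound, at least $j$ of them occur with probability at most $\mu^j/j!\le(e\mu/j)^j$. In particular, w.h.p.\ $O(\mu+\log n)$ of them occur.
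\end{description}

\section{Deferred Proof of Section~\ref{sec:eps}}\label{app:tapes}

\begin{proof}[Proof of Lemma~\ref{lem:tapes}]
Our algorithms need only finitely many different tapes, since levels, wake-up times and batches can be capped. Suppose that, with independent tapes known to the neighbors, an algorithm fails with probability at most $n^{-c}$ on each of the $2^{\poly(n)}$ inputs.

Fill a table with an independent random tape for every identifier and every seed in $\mathbb Z_q$. Fix an input and a vector of $n$ seeds. Adding the same $j\in\mathbb Z_q$ to all seeds gives $q$ executions. They use disjoint table entries, so they are independent. By Hoeffding's inequality, more than a $2n^{-c}$ fraction of them fail with probability at most $\exp(-2qn^{-2c})$. For a large enough $q=\poly(n)$, a union bound over the inputs and the $q^n$ seed vectors shows that some table has no such exception. With this table and uniform seeds, the algorithm fails with probability at most $2n^{-c}$ on every input.

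All nodes find the same such table by exhaustive search. Each node then draws its seed and broadcasts it, using $O(\log n)$ bits.
\end{proof}

\end{document}
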